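# Sharp Fortet–Mourier Rates for the Genetic Particle Approximation of the Kushner–Stratonovich Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the order of the mean Fortet–Mourier error, at the terminal time, of the particle filter with $M$ Euler steps, a multinomial selection at every step, and $N\ge M$ particles. The coefficients are bounded and Lipschitz, and the initial law has a moment of order $d+1$. For a uniformly elliptic signal in $\mathbb R^d$, the distance to the time discretized filter is comparable to the error of $N$ independent points in dimension $d$ plus that of $N/M$ independent points in dimension $\max(d-2,1)$. The order is thus $N^{-1/d}+(M/N)^{1/(d-2)}$ for $d\ge5$, and a logarithm of Ajtai–Komlós–Tusnády type appears for $d=4$. The lower bound also holds for the distance to the exact filter. We find the order as well when some coordinates of the signal are static parameters with a bounded prior density.

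**Keywords:** Non linear filtering, interacting particle systems, multinomial selection, Fortet–Mourier distance, optimal matching.

**A.M.S. codes:** 60G35, 65C35, 60B10.

## 1 Introduction

### 1.1 Background and Motivations

A particle filter returns a whole probability measure. This paper asks how far that measure is from the optimal filter when the selection steps are frequent.

Crişan, Del Moral and Lyons [7] approximate the Kushner–Stratonovich equation by applying the genetic algorithm of [9, 12] on a mesh of step $1/M$. With $N$ particles, they bound the mean error on each bounded Lipschitz test function by $C(M^{-1/2}+\sqrt{M/N})$. This gives $N^{-1/4}$ when $M$ is of order $\sqrt N$. Their Remark 3.6 carries this rate over to the Fortet–Mourier distance. That distance, however, puts a supremum over test functions inside the expectation, which their estimates do not control. We shall see that, for elliptic signals and this mesh, the rate $N^{-1/4}$ holds exactly when $d\le3$.

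Several lines of later work come close to the question. Suprema over classes of functions are treated in [10] for a fixed number of steps, and consistency in the Fortet–Mourier distance is studied in [17]. Exact mean square rates for a branching algorithm are found in [6]. The degeneracy of multinomial selection on fine meshes is discussed in [5]. The closest quantitative results are those of Journel and Monmarché [14] and Borghi [3]. They obtain transport bounds essentially of the order of an independent sample, for deterministic potentials and for schemes in which a particle is resampled with probability $O(1/M)$ per step. In [7] every particle is resampled at every step, and we know of no sharp upper or lower bound for the Fortet–Mourier error in that situation.

The answer involves a shift of the dimension by two. Here is a heuristic explanation, which the proofs do not use. The final particles descend from about $N/(Mr^2)$ ancestors at time $1-r^2$, and each family has diameter about $r$. These families can fill space at scale $r$ only if $N/(Mr^2)\ge r^{-d}$, that is, if $r^{d-2}\ge M/N$. Such clustering is familiar for the Fleming–Viot process [8]. The same shift was found by Wang and Zhu [18] for a different object, the occupation measure of a single ergodic diffusion.

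Our proof combines two sets of tools. From filtering we take the unnormalized martingale decomposition [7, 9] and a two-particle recursion of the kind used in [4]. From the work of Ambrosio, Stra and Trevisan on matching [2] we take heat regularization, the Poisson equation and Lipschitz truncation. The main new estimate is a fourth moment bound for the potential of the particle error. It is uniform in $M$ and remains effective down to the scale of the error itself, so one argument yields the lower bound in every dimension.

Section 2 collects the estimates that do not involve particles. Section 3 studies the particle system and derives the order of convergence.

### 1.2 Description of the Model and Statement of the Results

The signal $X$, with values in $\mathbb R^d$, and the vector valued observation $Y$ solve
$$dX_t=a(X_t)\,dt+b(X_t)\,dW_t,\qquad dY_t=h(X_t)\,dt+dV_t,\qquad t\in[0,1].$$
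Here $(W,V)$ is a standard Brownian motion, $Y_0=0$, and $X_0$ is independent of $(W,V)$ with law $\nu$. The filter $\pi_1$ is the conditional law of $X_1$ given $Y$. We make two assumptions.

**(H1)** The functions $a,b,h$ are bounded and Lipschitz, and $\int|x|^{d+1}\nu(dx)<\infty$.

**(H2)** For some $k\in\{0,\dots,d\}$, the upper left $k\times k$ block of $bb^\star$ is uniformly positive definite, and the last $d-k$ rows of $a$ and $b$ vanish. If $k<d$, the law of the last $d-k$ coordinates of $X_0$ has a bounded density.

The case $k=d$ is that of a uniformly elliptic signal. For $k<d$ the state also contains $d-k$ static parameters, on which all the coefficients may depend.

Let $t_n=n/M$. Let $P(x,\cdot)$ be the Euler kernel, that is, the Gaussian law with mean $x+a(x)/M$ and covariance $bb^\star(x)/M$. Put
$$g_n(x)=\exp\Big(h(x)\cdot(Y_{t_n}-Y_{t_{n-1}})-\frac{|h(x)|^2}{2M}\Big),\qquad Q_n(x,dy)=g_n(x)P(x,dy),\qquad \Phi_n(\mu)=\frac{\mu Q_n}{\mu(g_n)}.$$
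The time discretized filter is given by $\pi_0^M=\nu$ and $\pi^M_{t_n}=\Phi_n(\pi^M_{t_{n-1}})$. The particle approximation of [7] is
$$\pi^{M,N}_{t_n}=\frac1N\sum_{i=1}^N\delta_{\xi_n^i}.$$
Given $Y$ and the earlier generations, the $\xi_n^i$ are independent, with law $\nu$ if $n=0$ and $\Phi_n(\pi^{M,N}_{t_{n-1}})$ if $n\ge1$. The random numbers used in the simulation are independent of $(X_0,W,V)$.

Let $\mathcal F$ be the class of 1-Lipschitz functions bounded by 1. The Fortet–Mourier norm of a finite signed measure is
$$\|\sigma\|_{\mathcal F}=\sup_{f\in\mathcal F}|\sigma(f)|.$$
For $x\ge1$ write $\ell(x)=1+\log x$ and
$$\alpha_j(x)=\begin{cases}x^{-1/2}&j\le1,\\ \sqrt{\ell(x)/x}&j=2,\\ x^{-1/j}&j\ge3.\end{cases}$$
For $j\ge1$ this is the classical rate for $x$ independent uniform points in $[0,1]^j$ (see [1, 11]). Define
$$\beta_{d,k}(x)=\begin{cases}\ell(x)/\sqrt x&k=2,\ d=4,\\ (\ell(x)/x)^{1/(d-2)}&k=2,\ d\ge5,\\ \alpha_{d-\min(k,2)}(x)&\text{in all other cases,}\end{cases}$$
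and
$$R(M,N)=\alpha_d(N)+\beta_{d,k}(N/M).$$

**Theorem 1.1** *Assume (H1) and (H2). There are constants $c,C>0$, depending only on $a,b,h,\nu$, such that for all $N\ge2$ and $1\le M\le N$,*
$$c\,R(M,N)\le\mathbb E\|\pi_1^{M,N}-\pi_1^M\|_{\mathcal F}\le C\,R(M,N),\tag{1}$$
$$c\,R(M,N)\le\mathbb E\|\pi_1^{M,N}-\pi_1\|_{\mathcal F}\le C\,R(M,N)+\frac{C}{\sqrt M}.\tag{2}$$
*The lower bound remains true when $\pi_1$ is replaced by any random probability measure that is a function of $Y$.*

In the term due to selection, each of the first two noisy directions removes one dimension. A third removes at most a logarithm, and further ones change nothing.

We write $\asymp$ for equality up to constant factors. For $k=d$ the theorem gives the following table.

| $d$ | order of $R(M,N)$ | $R\asymp\alpha_d(N)$ exactly when | order of $\mathbb E\Vert\pi_1^{M,N}-\pi_1\Vert_{\mathcal F}$ for $M=\lceil\sqrt N\rceil$ |
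|---|---|---|---|
| $1$ | $\sqrt{M/N}$ | $M=O(1)$ | $N^{-1/4}$ |
| $2$ | $\sqrt{(M+\log N)/N}$ | $M=O(\log N)$ | $N^{-1/4}$ |
| $3$ | $N^{-1/3}+\sqrt{M/N}$ | $M=O(N^{1/3})$ | $N^{-1/4}$ |
| $4$ | $N^{-1/4}+\sqrt{(M/N)\,\ell(N/M)}$ | $M=O(\sqrt N/\log N)$ | $N^{-1/4}\sqrt{\log N}$ |
| $\ge5$ | $N^{-1/d}+(M/N)^{1/(d-2)}$ | $M=O(N^{2/d})$ | $N^{-1/(2d-4)}$ |

The last column follows from (2), because $M^{-1/2}\le\sqrt{M/N}\le R(M,N)$ when $M\ge\sqrt N$.

In high dimension a coarser mesh is better. The three quantities $M^{-1/2}$, $N^{-1/d}$ and $(M/N)^{1/(d-2)}$ coincide at $M=N^{2/d}$, so (2) has the following consequence.

**Corollary 1.2** *Assume (H1) and (H2) with $d\ge5$ and $k\ge3$. Then*
$$\min_{1\le M\le N}\mathbb E\|\pi_1^{M,N}-\pi_1\|_{\mathcal F}\asymp N^{-1/d}.$$
*This order is attained at $M=\lceil N^{2/d}\rceil$. It is lost whenever $M\le N$ and $M/N^{2/d}\to\infty$.*

From now on $N\ge2$, $1\le M\le N$ and $\varepsilon=M/N$. The positive constants $c,C$ may change from line to line and depend only on the model. The norm of $L^p(\mathbb R^d)$ is written $\|\cdot\|_p$.

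## 2 The discrete time model and the Fortet–Mourier norm

### 2.1 Reference Probability and Time Discretization

Let
$$Z=\exp\Big(\int_0^1h(X_t)\cdot dY_t-\frac12\int_0^1|h(X_t)|^2dt\Big),\qquad \mathbb P=Z\,\mathbb P_0 .$$
Under $\mathbb P_0$ the observation is a Brownian motion, independent of $(X_0,W)$ and of the random numbers of the simulation. The Kallianpur–Striebel formula gives $\pi_1=\rho/\rho(1)$, where $\rho(f)=\mathbb E_0[f(X_1)Z\mid Y]$. If $A\ge0$ depends only on $Y$ and the particles, then
$$\mathbb E A=\mathbb E_0[\rho(1)A].\tag{3}$$
Similarly $\pi_1^M=\gamma/\gamma(1)$, where $\gamma=\nu Q_1\cdots Q_M$.

We have $\mathbb E_0\,g_n(x)^\kappa=\exp((\kappa^2-\kappa)|h(x)|^2/2M)$. By Jensen's inequality, for every probability measure $\mu$ and every real $\kappa\notin(0,1)$,
$$\mathbb E_0\,\mu(g_n)^\kappa\le e^{C_\kappa/M}.\tag{4}$$
Since $\gamma(1)=\prod_n\pi^M_{t_{n-1}}(g_n)$, successive conditioning shows that all positive and negative $\mathbb P_0$-moments of $\gamma(1)$ are bounded uniformly in $M$. All moments of $Z$ are finite, and by Jensen's inequality so are those of $\rho(1)$.

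The next estimate is well known for a single test function (see [7, Theorem 2.3]). The usual coupling proves it uniformly over $\mathcal F$.

**Proposition 2.1** $\ \mathbb E\|\pi_1-\pi_1^M\|_{\mathcal F}\le C/\sqrt M$.

**Proof:** Let $\bar X$ be the Euler scheme driven by $(X_0,W)$, held constant between mesh points. Define $\bar Z$ as $Z$, with $\bar X$ in place of $X$. Then $\gamma(f)=\mathbb E_0[f(\bar X_1)\bar Z\mid Y]$, and hence
$$\mathbb E_0\|\rho-\gamma\|_{\mathcal F}\le\mathbb E_0\big[Z|X_1-\bar X_1|+(Z+\bar Z)|\log Z-\log\bar Z|\big].$$
The strong error bound $\sup_t\mathbb E_0|X_t-\bar X_t|^2\le C/M$ (see [15]) and Itô's isometry give $\mathbb E_0|\log Z-\log\bar Z|^2\le C/M$. By the Cauchy–Schwarz inequality, the right side above is at most $C/\sqrt M$. Finally,
$$\rho(1)(\pi_1-\pi_1^M)=(\rho-\gamma)-(\rho-\gamma)(1)\,\pi_1^M$$
has norm at most $2\|\rho-\gamma\|_{\mathcal F}$, and (3) applies. ∎

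Put $T_n=Q_{n+1}\cdots Q_M$, with $T_M=Id$. This operator depends only on the increments of $Y$ after $t_n$. If $(x_j)$ is an Euler chain started at $x$, then $T_nF(x)$ is the average over this chain of $F(x_{M-n})\,\Pi$, where $\Pi=\prod_{j=1}^{M-n}g_{n+j}(x_{j-1})$. For each fixed path,
$$\mathbb E_0\Pi=1,\qquad\mathbb E_0\Pi^4\le C,\qquad\mathbb E_0(\Pi-1)^2\le C(1-t_n).$$
Also, the mean of $|x_{M-n}-x|^2$ is at most $C(1-t_n)$. Fubini's theorem and Minkowski's inequality now give, for bounded vector valued $F$ and for $f\in\mathcal F$,
$$\mathbb E_0T_nF(x)=P^{M-n}F(x),\qquad\big(\mathbb E_0|T_nF(x)|^4\big)^{1/4}\le C\,P^{M-n}|F|(x),\tag{5}$$
$$\mathbb E_0\big(T_nf(x)-f(x)\big)^2\le C(1-t_n).\tag{6}$$

### 2.2 Two Inequalities for the Fortet–Mourier Norm

Let $p_s$ be the centered Gaussian density on $\mathbb R^d$ with covariance $sI$. For $0<r\le1/2$ define
$$G_r=\frac12\int_{r^2}^1p_s\,ds,\qquad\psi_r=\int_{r^2}^1s^{-1/2}p_{2s}\,ds.$$
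Then $-\Delta G_r=p_{r^2}-p_1$. We have $|\nabla p_s|\le Cs^{-1/2}p_{2s}$, and $p_v\le2^{d/2}p_s$ whenever $s/2\le v\le s$. It follows that
$$p_1+G_r+|\nabla G_r|\le C\psi_r,\qquad\|\psi_r\|_1\le2.\tag{7}$$

The second part of the next lemma is a version of the truncation argument of [2].

**Lemma 2.2** *Let $\sigma$ be a finite signed measure and $u=\sigma*G_r$. For every $\lambda>0$,*
$$\|\sigma\|_{\mathcal F}\le\sqrt d\,r\,|\sigma|(\mathbb R^d)+\|\sigma*p_1\|_1+\|\nabla u\|_1,\tag{8}$$
$$\|\nabla u\|_2^2\le C\lambda\|\sigma\|_{\mathcal F}+C\lambda^{-2}\big(\|u\|_4^4+\|\nabla u\|_4^4\big).\tag{9}$$

**Proof:** The function $u$ is smooth, and it is bounded and integrable together with all its derivatives. For bounded Lipschitz $f$, integration by parts gives
$$\int\nabla f\cdot\nabla u=\sigma(p_{r^2}*f)-\sigma(p_1*f).\tag{10}$$
If $f\in\mathcal F$, then $|f-p_{r^2}*f|\le\sqrt d\,r$. This proves (8).

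Let $H$ be the Hardy–Littlewood maximal function of $|u|+|\nabla u|$. Then $|u|+|\nabla u|\le H$ and $\|H\|_4\le C(\|u\|_4+\|\nabla u\|_4)$. We also use the classical pointwise inequality (see [13])
$$|u(x)-u(y)|\le C|x-y|\,(H(x)+H(y)).$$
It shows that the restriction of $u$ to $\{H\le\lambda\}$ extends to a $C\lambda$-Lipschitz function $f$ on $\mathbb R^d$ with $|f|\le\lambda$. For this $f$, the right side of (10) is at most $C\lambda\|\sigma\|_{\mathcal F}$. Since $\nabla f=\nabla u$ almost everywhere on $\{H\le\lambda\}$,
$$\int(\nabla u-\nabla f)\cdot\nabla u\le C\int_{\{H>\lambda\}}H^2\le C\lambda^{-2}\|H\|_4^4.$$
Adding the two bounds proves (9). ∎

### 2.3 Smoothing by the Euler Kernel

Let $q_t$ be the centered Gaussian measure on $\mathbb R^k\times\{0\}$ with covariance $tI_k$, with $q_t=\delta_0$ if $t=0$ or $k=0$. We use the following known result.

**Theorem 2.3 ([16, Theorem 2.1])** *There are $\Lambda\ge1$ and $c,C>0$ such that, for all $M$, all $0\le m\le M$ and all Borel $f\ge0$,*
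$$c\,q_{t_m/\Lambda}*f\le P^mf\le C\,q_{\Lambda t_m}*f.\tag{11}$$

In [16] this is proved for Euler schemes with bounded drift and a bounded, uniformly elliptic, Hölder diffusion matrix. The constants depend only on the corresponding bounds, the dimension and the horizon. We apply it in $\mathbb R^k$ for each value of the static coordinates. For $k=0$ there is nothing to prove.

Put $\nu_n=\nu P^n$ and $w(x)=(1+|x|)^{d+1}$. By (H2), the measures $\nu*q_v$ with $v\ge1/4$ have uniformly bounded densities. Together with (H1) and (11), this gives
$$\nu_n(w)\le C,\qquad\nu_n*q_{1/4}\le C\,dx,\qquad\text{and}\quad\nu_n\le C\,dx\ \text{ if }t_n\ge1/4.\tag{12}$$
For $t\in[0,1]$ and $0<r\le1/2$ set
$$\Psi_t=q_{\Lambda t}*\psi_r,\qquad J(t,r)=\int_{r^2}^1(s+t)^{-k/2}s^{-(d-k)/2}\,ds.$$

**Lemma 2.4** *For $t,t'\in[0,1]$, $0\le m,n\le M$ and $x\in\mathbb R^d$:*

(a) $\int w\,\Psi_t^2\le C\,J(t,r)$;

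(b) $\|q_{\Lambda t'}*\Psi_t^2\|_2^2\le C\,r^{-2}J(t',r)\,J(t,r)^2$;

(c) $\|\nu_n*\Psi_{1-t_n}^2\|_2\le C\,J(1-t_n,r)$;

(d) $\|P^m(x,\cdot)*\nabla G_r\|_2^2\ge c\,J(t_m,r)-1$.

**Proof:** We use the Gaussian identity
$$\int(q_t*p_s)(q_t*p_{s'})=(2\pi)^{-d/2}(2t+s+s')^{-k/2}(s+s')^{-(d-k)/2}.\tag{13}$$

(a) The covariance of $q_{\Lambda t}*p_{2s}$ is at most $(\Lambda+2)I$, so $\sqrt w\,(q_{\Lambda t}*p_{2s})\le C\,q_{2\Lambda t}*p_{4s}$. By (13) and symmetry in $(s,s')$,
$$\int w\Psi_t^2\le C\int_{r^2}^1\int_{r^2}^s(ss')^{-1/2}(s+t)^{-k/2}s^{-(d-k)/2}\,ds'\,ds\le CJ(t,r).$$

(b) For $s\ge r^2$ we have $p_{2s}=p_{r^2}*p_{2s-r^2}\le C\,p_{r^2}*p_{2s}$. Hence $\Psi_t\le C\,p_{r^2}*\Psi_t$, and Jensen's inequality gives $\Psi_t^2\le C\,p_{r^2}*\Psi_t^2$. By Young's inequality, (a) and (13),
$$\|q_{\Lambda t'}*\Psi_t^2\|_2^2\le C\|q_{\Lambda t'}*p_{r^2}\|_2^2\,\|\Psi_t^2\|_1^2\le C(r^2+t')^{-k/2}r^{-(d-k)}J(t,r)^2.$$
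Restricting the integral defining $J(t',r)$ to $[r^2,2r^2]$ shows that $(r^2+t')^{-k/2}r^{-(d-k)}\le Cr^{-2}J(t',r)$.

(c) Let $t=1-t_n$. If $t_n\ge1/4$, the density of $\nu_n$ is bounded in $L^2$ by (12), and we use Young's inequality and (a). Otherwise $t>3/4$, so
$$q_{\Lambda t}=q_{1/4}*q_{\Lambda t-1/4}\le C\,q_{1/4}*q_{\Lambda t}.$$
As in (b), this gives $\Psi_t^2\le C\,q_{1/4}*\Psi_t^2$. The same argument then applies with $\nu_n*q_{1/4}$ in place of $\nu_n$.

(d) With $\mu=P^m(x,\cdot)$,
$$\|\mu*\nabla G_r\|_2^2=\int(\mu*G_r)(\mu*p_{r^2})-\int(\mu*G_r)(\mu*p_1).$$
The last integral is at most $\|G_r\|_1\|p_1\|_\infty\le1$. Both factors in the first integral are nonnegative, so the lower bound in (11) applies to each. By (13), that integral is at least $cJ(t_m,r)$. ∎

## 3 Interacting Particle System Model

### 3.1 Moments of the unnormalized error

Write $\hat\eta_n=\pi^{M,N}_{t_n}$, $\eta_0=\nu$ and $\eta_n=\Phi_n(\hat\eta_{n-1})$. Let $\mathcal G_n$ be generated by the whole path $Y$ and by $\xi_0,\dots,\xi_n$, with $\mathcal G_{-1}$ generated by $Y$. Given $\mathcal G_{n-1}$, the measure $\hat\eta_n$ is the empirical measure of an independent $N$-sample from $\eta_n$. Define
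$$U_n=\prod_{j=1}^n\hat\eta_{j-1}(g_j),\qquad U=U_M,\qquad\sigma=U\pi_1^{M,N}-\gamma.$$
The variable $U_n$ is $\mathcal G_{n-1}$-measurable. Under $\mathbb P_0$, the triple $(U_n,\eta_n,\hat\eta_n)$ is independent of the increments of $Y$ after $t_n$, hence of $g_{n+1}$ and $T_n$. By (4), all positive and negative moments of $U_n$ are bounded uniformly in $n,M,N$.

For vector valued $F$ we write $\mathrm{Var}_\mu F=\mu(|F-\mu F|^2)$.

**Lemma 3.1** *For Borel $\varphi\ge0$, bounded Borel $F$ and $\kappa\in\{2,4\}$,*
$$\mathbb E_0[U_n^\kappa\,\eta_n(\varphi)]\le C\nu_n(\varphi),\tag{14}$$
$$\mathbb E_0[U_n^4\,\eta_n(\varphi)^2]\le C\nu_n(\varphi)^2+\frac CN\sum_{j<n}\nu_j\big((P^{n-j}\varphi)^2\big),\tag{15}$$
$$\mathbb E_0[U_n^2\,\mathrm{Var}_{\eta_n}F]\ge c\,\mathrm{Var}_{\nu_n}F.\tag{16}$$

**Proof:** Let $g=g_{n+1}$. Then $U_{n+1}=U_n\hat\eta_n(g)$ and $U_{n+1}\eta_{n+1}(\varphi)=U_n\hat\eta_n(gP\varphi)$. By (4) and Hölder's inequality, for every probability measure $\mu$ and all $x,x'$,
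$$\mathbb E_0[\mu(g)^{\kappa-1}g(x)]\le e^{C/M},\qquad\mathbb E_0[\mu(g)^2g(x)g(x')]\le e^{C/M}.$$
Integrating first over $g$ and then over $\xi_n$, we get
$$\mathbb E_0[U_{n+1}^\kappa\eta_{n+1}(\varphi)]\le e^{C/M}\,\mathbb E_0[U_n^\kappa\eta_n(P\varphi)],$$
$$\mathbb E_0[U_{n+1}^4\eta_{n+1}(\varphi)^2]\le e^{C/M}\,\mathbb E_0\Big[U_n^4\eta_n(P\varphi)^2+\frac1NU_n^4\eta_n\big((P\varphi)^2\big)\Big].$$
Iterating the first inequality gives (14). Iterating the second and using (14) gives (15).

For (16), consider the measure $\Gamma_n=\mathbb E_0[U_n^2\,\eta_n\otimes\eta_n]$. We have
$$\mathbb E_0[g(x)g(x')]=e^{h(x)\cdot h(x')/M}\ge e^{-C/M},\qquad\mathbb E_0[\hat\eta_n\otimes\hat\eta_n\mid\mathcal G_{n-1}]\ge(1-1/N)\,\eta_n\otimes\eta_n.$$
Thus $\Gamma_{n+1}\ge e^{-C/M}(1-1/N)\,\Gamma_n(P\otimes P)$. Since $(1-1/N)^M\ge1/4$, it follows that $\Gamma_n\ge c\,\nu_n\otimes\nu_n$. Now integrate $\frac12|F(x)-F(x')|^2$. ∎

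The relation $U_n\eta_n=U_{n-1}\hat\eta_{n-1}Q_n$ gives the telescoping sum of [7, 9]:
$$\sigma(F)=\sum_{n=0}^MD_n(F),\qquad D_n(F)=U_n(\hat\eta_n-\eta_n)(T_nF).$$
The $D_n(F)$ are martingale differences for $(\mathcal G_n)$, even if the bounded function $F$ depends on $Y$. Therefore
$$\mathbb E_0[\sigma(F)\mid Y]=0,\qquad\mathbb E_0|\sigma(F)|^2=\frac1N\sum_{n=0}^M\mathbb E_0\big[U_n^2\,\mathrm{Var}_{\eta_n}(T_nF)\big].\tag{17}$$

**Lemma 3.2** *Let $F$ be bounded, Borel and deterministic, and put $\varphi_n=(P^{M-n}|F|)^2$. Then*
$$\frac cN\sum_{n=0}^M\mathrm{Var}_{\nu_n}(P^{M-n}F)\le\mathbb E_0|\sigma(F)|^2\le\frac CN\sum_{n=0}^M\nu_n(\varphi_n),\tag{18}$$
$$\mathbb E_0|D_n(F)|^4\le\frac C{N^2}\Big(\nu_n(\varphi_n)^2+\frac1N\sum_{j=0}^n\nu_j\big((P^{n-j}\varphi_n)^2\big)\Big).\tag{19}$$
*If $|F|\le1$, then*
$$\mathbb E_0|\sigma(F)|^4\le C\varepsilon^2.\tag{20}$$

**Proof:** In (17), integrate first over $T_n$, which is independent of $(U_n,\eta_n)$. The upper bound in (18) follows from (5) and (14). The lower bound follows from the convexity of the variance, (5) and (16).

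The fourth moment bound for a mean of independent variables gives
$$\mathbb E_0\big[|D_n(F)|^4\mid\mathcal G_{n-1}\big]\le CU_n^4\Big(N^{-2}\eta_n(|T_nF|^2)^2+N^{-3}\eta_n(|T_nF|^4)\Big).$$
By (5), $\mathbb E_0[|T_nF(x)|^2|T_nF(x')|^2]\le C\varphi_n(x)\varphi_n(x')$. Integrating over $T_n$ and applying (15) and (14) proves (19).

If $|F|\le1$, the right side of (19) is at most $C/N^2$. The inequalities of Burkholder and Minkowski then give
$$\big(\mathbb E_0|\sigma(F)|^4\big)^{1/2}\le C\sum_n\big(\mathbb E_0|D_n(F)|^4\big)^{1/2}\le C\varepsilon.\qquad∎$$

The order of convergence will be expressed through
$$S(r)=\frac1N\sum_{m=0}^MJ(t_m,r),\qquad R_*=\inf_{0<r\le1/2}\big(r+\sqrt{S(r)}\big).$$

**Proposition 3.3** *Let $0<r\le1/2$, and let $K$ be one of $p_1$, $G_r$, $\nabla G_r$. Then*
$$\mathbb E_0\int w\,|\sigma*K|^2\le C\,S(r),\tag{21}$$
$$\mathbb E_0\|\sigma*\nabla G_r\|_2^2\ge c\,S(r)-C\varepsilon,\tag{22}$$
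$$\mathbb E_0\|\sigma*K\|_4^4\le C\,S(r)^2\Big(1+\frac{S(r)}{r^2}\Big).\tag{23}$$

**Proof:** Apply Lemma 3.2 to $F_z=K(z-\cdot)$, so that $\sigma(F_z)=\sigma*K(z)$. By (7) and (11), the corresponding functions $\varphi_n^z$ satisfy
$$\varphi_n^z(x)\le C\,\Psi_{1-t_n}(z-x)^2.$$
Since $w(z)\le w(x)w(z-x)$, (12) and Lemma 2.4(a) give
$$\int w(z)\,\nu_n(\varphi_n^z)\,dz\le CJ(1-t_n,r).$$
With (18), this proves (21).

For $K=\nabla G_r$ we have
$$\int\mathrm{Var}_{\nu_n}(P^{M-n}F_z)\,dz=\int\nu_n(dx)\,\|P^{M-n}(x,\cdot)*\nabla G_r\|_2^2-\|\nu_M*\nabla G_r\|_2^2.$$
The subtracted term is at most $C$, by (7), (12) and Young's inequality. Lemma 2.4(d) and (18) now give (22).

For (23), put $t=1-t_n$. Lemma 2.4(c) gives
$$\int\nu_n(\varphi_n^z)^2\,dz\le CJ(t,r)^2.$$
By (11), $P^{n-j}\varphi_n^z(x)\le C(q_{\Lambda t_{n-j}}*\Psi_t^2)(z-x)$. So Lemma 2.4(b) gives
$$\frac1N\sum_{j=0}^n\int\nu_j\big((P^{n-j}\varphi_n^z)^2\big)\,dz\le C\,\frac{S(r)}{r^2}\,J(t,r)^2.$$
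Inserting these two bounds in (19), we find
$$\Big(\int\mathbb E_0|D_n(F_z)|^4dz\Big)^{1/2}\le\frac CN\,J(1-t_n,r)\Big(1+\frac{S(r)}{r^2}\Big)^{1/2}.$$
Apply Burkholder's inequality for each $z$, and then Minkowski's inequality in $L^2(dz\otimes\mathbb P_0)$ to $\sum_n|D_n(F_z)|^2$. This bounds $(\mathbb E_0\|\sigma*K\|_4^4)^{1/2}$ by a constant times the sum over $n$ of the last display, which proves (23). ∎

### 3.2 Error bounds and order of convergence

The normalized and unnormalized errors are related by
$$\bar\sigma:=U\,(\pi_1^{M,N}-\pi_1^M)=\sigma-\sigma(1)\,\pi_1^M.\tag{24}$$

#### 3.2.1 Upper bound

**Proposition 3.4** *We have*
$$\Big(\mathbb E_0\|\pi_1^{M,N}-\pi_1^M\|_{\mathcal F}^{3/2}\Big)^{2/3}\le CR_*\qquad\text{and}\qquad\mathbb E\|\pi_1^{M,N}-\pi_1^M\|_{\mathcal F}\le CR_*.$$

**Proof:** We have $|\sigma|(\mathbb R^d)\le U+\gamma(1)$. Since $1/w$ is integrable, $\|\sigma*K\|_1^2\le C\int w|\sigma*K|^2$. Hence (8) and (21) give $\mathbb E_0\|\sigma\|_{\mathcal F}^2\le C(r^2+S(r))$ for every $r$, and so $\mathbb E_0\|\sigma\|_{\mathcal F}^2\le CR_*^2$.

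By (24), $\|\pi_1^{M,N}-\pi_1^M\|_{\mathcal F}\le2\|\sigma\|_{\mathcal F}/U$. Hölder's inequality and $\mathbb E_0U^{-6}\le C$ prove the first bound. The second follows from it, by (3), Hölder's inequality and $\mathbb E_0\rho(1)^3\le C$. ∎

#### 3.2.2 Lower bound

We begin with a single test function.

**Lemma 3.5** $\ \mathbb E_0\|\bar\sigma\|_{\mathcal F}\ge c\sqrt\varepsilon$.

**Proof:** Let $f(x)=\sin x_1$ and $\bar f=f-\pi_1^M(f)$, so that $\bar\sigma(f)=\sigma(\bar f)$. Since $|\bar\sigma(f)|\le|\sigma(f)|+|\sigma(1)|$, (20) gives $\mathbb E_0\bar\sigma(f)^4\le C\varepsilon^2$.

Put $e_n=|T_nf-f|+|T_n1-1|$. Then $|T_n\bar f-\bar f|\le e_n$, and therefore
$$\mathrm{Var}_{\eta_n}(T_n\bar f)\ge\tfrac12\mathrm{Var}_{\eta_n}f-\eta_n(e_n^2).$$
The function $e_n$ is independent of $(U_n,\eta_n)$. By (16) and (6),
$$\mathbb E_0\big[U_n^2\,\mathrm{Var}_{\eta_n}(T_n\bar f)\big]\ge c\,\mathrm{Var}_{\nu_n}f-C(1-t_n).\tag{25}$$

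Suppose $t_n\ge1/2$. By (12), $\nu_n$ has density at most $C$ and gives mass at least $1/2$ to a fixed ball $B$. The volume of $\{x\in B:|\sin x_1-y|\le\delta\}$ tends to zero with $\delta$, uniformly in $y$. Hence $\mathrm{Var}_{\nu_n}f\ge c$.

There is thus a constant $\tau\in(0,1/2]$ such that the left side of (25) is at least $c$ whenever $1-t_n\le\tau$. At least $\tau M$ indices $n$ satisfy this condition, so (17) gives $\mathbb E_0\bar\sigma(f)^2\ge c\varepsilon$. By Hölder's inequality,
$$\mathbb E_0|\bar\sigma(f)|\ge\frac{(\mathbb E_0\bar\sigma(f)^2)^{3/2}}{(\mathbb E_0\bar\sigma(f)^4)^{1/2}}\ge c\sqrt\varepsilon.\qquad∎$$

**Lemma 3.6** $\ \mathbb E_0\|\bar\sigma\|_{\mathcal F}\ge cR_*$.

**Proof:** If $S(1/2)>1/4$, then $R_*\le2\sqrt{S(1/2)}\le C\sqrt\varepsilon$, and Lemma 3.5 applies.

Otherwise, since $S$ is continuous, positive and nonincreasing, there is an $r\in(0,1/2]$ with $S(r)=r^2$. In particular $R_*\le2r$. Take expectations in (9) with this $r$ and with $\lambda=Ar$, where $A>0$. By (22) and (23),
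$$c\,r^2-C\varepsilon\le CAr\,\mathbb E_0\|\sigma\|_{\mathcal F}+CA^{-2}r^2.$$
Fix $A$ so large that the last term is at most $cr^2/2$. Then
$$r\le C\big(\sqrt\varepsilon+\mathbb E_0\|\sigma\|_{\mathcal F}\big).$$
By (24) and (20), $\mathbb E_0\|\sigma\|_{\mathcal F}\le\mathbb E_0\|\bar\sigma\|_{\mathcal F}+C\sqrt\varepsilon$. Lemma 3.5 absorbs the terms in $\sqrt\varepsilon$, which leaves $r\le C\,\mathbb E_0\|\bar\sigma\|_{\mathcal F}$. ∎

It remains to remove the weight $U$ and to change the target measure. A second run of the algorithm does both.

**Proposition 3.7** *For every random probability measure $\mu$ that is a function of $Y$,*
$$\mathbb E\|\pi_1^{M,N}-\mu\|_{\mathcal F}\ge cR_*.$$

**Proof:** Let $(\tilde U,\tilde\pi)$ be a copy of $(U,\pi_1^{M,N})$, computed from the same $Y$ with independent random numbers. Put $\mathcal D=\|\pi_1^{M,N}-\tilde\pi\|_{\mathcal F}$. By (17), $\mathbb E_0[\tilde U\tilde\pi\mid\mathcal G_M]=\gamma$. Hence
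$$\gamma(1)\,\bar\sigma=\mathbb E_0\big[U\tilde U(\pi_1^{M,N}-\tilde\pi)\mid\mathcal G_M\big].$$
Lemma 3.6 and the convexity of the norm give
$$cR_*\le\mathbb E_0\Big[\frac{U\tilde U}{\gamma(1)}\,\mathcal D\Big]=\mathbb E_0\Big[(\rho(1)\mathcal D)^{1/2}\cdot\mathcal D^{1/2}\cdot\frac{U\tilde U}{\gamma(1)\rho(1)^{1/2}}\Big].$$
Apply Hölder's inequality with exponents $2,3,6$. The first factor contributes $(\mathbb E\mathcal D)^{1/2}$, by (3). The second contributes at most $CR_*^{1/2}$, by Proposition 3.4. The third has a bounded sixth moment. Thus $\mathbb E\mathcal D\ge cR_*$.

The two runs have the same joint law with $Y$, so the triangle inequality gives $\mathbb E\mathcal D\le2\,\mathbb E\|\pi_1^{M,N}-\mu\|_{\mathcal F}$. ∎

#### 3.2.3 Order of convergence

**Lemma 3.8** $\ R_*\asymp R(M,N)$.

**Proof:** Since $J(t,r)$ is nonincreasing in $t$, comparing the sum with an integral gives
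$$S(r)\asymp\frac{J(0,r)}N+\varepsilon\,I(r),\qquad I(r)=\int_0^1J(t,r)\,dt.$$
Let $L_j(r)=\int_{r^2}^1s^{-j/2}ds$, so that $J(0,r)=L_d(r)$. For $0<r\le1/2$ and $0<s\le1$,
$$L_j(r)\asymp\begin{cases}1&j\le1,\\ \log(1/r)&j=2,\\ r^{2-j}&j\ge3,\end{cases}\qquad\quad\int_0^1\frac{dt}{(s+t)^{k/2}}\asymp\begin{cases}1&k\le1,\\ 1+\log(1/s)&k=2,\\ s^{1-k/2}&k\ge3.\end{cases}$$
It follows that
$$I(r)\asymp\begin{cases}\log^2(1/r)&k=2,\ d=4,\\ r^{4-d}\log(1/r)&k=2,\ d\ge5,\\ L_{d-\min(k,2)}(r)&\text{in all other cases.}\end{cases}$$

For a positive nonincreasing function $B$ on $(0,1/2]$, put $\Theta(B)=\inf_r(r+\sqrt{B(r)})$. We use two elementary facts. First, $\Theta(B_1+B_2)\asymp\Theta(B_1)+\Theta(B_2)$; for the upper bound, evaluate at the larger of two approximate minimizers. Second, if $B(r_0)\asymp r_0^2$, then $\Theta(B)\asymp r_0$, by monotonicity.

For $x\ge1$, the formulas above show that $B(r_0)\asymp r_0^2$ for $B=L_d/x$ with $r_0=\alpha_d(x)/4$, and also for $B=I/x$ with $r_0=\beta_{d,k}(x)/4$. Both values of $r_0$ lie in $(0,1/2]$. Therefore
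$$R_*=\Theta(S)\asymp\alpha_d(N)+\beta_{d,k}(N/M).\qquad∎$$

**Proof of Theorem 1.1:** All the lower bounds follow from Proposition 3.7 and Lemma 3.8. The upper bound in (1) follows from Proposition 3.4 and Lemma 3.8. Adding Proposition 2.1 gives the upper bound in (2). ∎

**Remark 3.9:** Under (H1) alone,
$$\mathbb E\|\pi_1^{M,N}-\pi_1^M\|_{\mathcal F}\le C\alpha_d(N/M).$$
Indeed, neither (18) nor Lemma 2.4(a) at $t=0$ uses (H2). Jensen's inequality gives $\nu_n(\varphi_n)\le\nu_M(|F|^2)$, and $\nu_M(w)\le C$ because $a$ and $b$ are bounded. So (21) holds with $\varepsilon L_d(r)$ in place of $S(r)$, and the proof of Proposition 3.4 is unchanged. The case $k=0$ of Theorem 1.1 shows that this general bound cannot be improved.

**Remark 3.10:** Remark 3.6 of [7] is phrased in terms of the Kantorovich distance between the laws of the two random measures, with cost $\|\cdot\|_{\mathcal F}$. Our upper bounds apply to that distance. When $h=0$ the filter is deterministic, and that distance equals $\mathbb E\|\pi_1^{M,N}-\pi_1\|_{\mathcal F}$. So for $d\ge4$ and $M=\lceil\sqrt N\rceil$, the rate $N^{-1/4}$ also fails in general in that formulation.

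## Concluding Remarks

Under (H1) and (H2), the Fortet–Mourier error of the genetic scheme depends on the number of selections and on the noise of the signal in a way that the bound $\sqrt{M/N}$ for a single test function does not show. For elliptic signals, the number of selections that can be made without losing the accuracy of an independent sample is largest in dimension four.

The particle error (1) is determined for all $M\le N$. The total error (2) is determined whenever $M^{-1/2}=O(R(M,N))$. We do not claim that the discretization term $M^{-1/2}$ is sharp, so the best mesh for elliptic signals with $d\le4$ is not identified here. Exact constants, and lower bounds for hypoelliptic signals, are also left open.
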